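# HOW OFTEN DOES A PLANAR CONJUGATE GRADIENT METHOD TAKE A PLANAR STEP?

Claude

*Autonomous unpublished manuscript*

Planar conjugate gradient (CG) methods solve a symmetric indefinite system by replacing a CG step with a two-dimensional step whenever $|p_k^{\mathrm T}Ap_k|\le\varepsilon\|p_k\|^2$. Such steps have been reported to be rare. We determine how rare they are, in exact arithmetic and for a standard Gaussian initial residual. Let $\tau\le 1/4$ be the ratio of $\varepsilon$ to the smallest modulus of an eigenvalue. Over the matrices with at most $\nu$ negative eigenvalues and condition number at most $\kappa>1$, the worst-case probability of a planar step within $K\ge2$ iterations equals, up to absolute constant factors,

$$\min\Big\{1,\ \tau\sqrt\nu\,\min\big(K,\ \nu+\nu^{3/4}\sqrt\kappa\big)\Big\}.$$

The main tool is a sharp inequality for the Lanczos process with a centered Gaussian start. At every step, a Ritz value is no more likely to fall in a given part of a spectral gap than at the first step for a suitably weighted problem with two distinct eigenvalues. We also give an upper bound for Gaussian perturbations of an arbitrary gradient.

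*Keywords:* Newton's equation; Conjugate Gradient method; Planar methods; Ritz values; Smoothed analysis

*AMS Subject Classification:* 65F10, 90C30, 60B20

## 1 INTRODUCTION

A truncated Newton method for minimizing a nonconvex function $f$ must repeatedly solve, at least approximately, a linear system

$$Ax=b,\qquad A=\nabla^2f(y)\in\mathbb R^{n\times n},\quad b=-\nabla f(y).\tag{1}$$

When $A$ is indefinite, the pivot $p_k^{\mathrm T}Ap_k$ of CG can vanish. The planar methods of Luenberger [13], Hestenes [8] and Fasano [5], and the composite step method of Bank and Chan [1], avoid this breakdown by moving over a plane. The practical implementation of algorithm CG_Plan in Ref. [5] does so when

$$|p_k^{\mathrm T}Ap_k|\le\varepsilon\|p_k\|^2.\tag{2}$$

Fasano observed that this test was seldom met in his optimization experiments, and he left the choice of the threshold open. This article asks *how often the test* (2) *can be met*. A badly chosen $b$ meets it at once, so we keep $A$ arbitrary and let the initial residual $r_1=b-Ax_1$ be random.

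Let $\lambda_m$ and $\lambda_M$ be the smallest and largest moduli of the eigenvalues of $A$, and set $\varepsilon=\tau\lambda_m$. Consider all nonsingular indefinite symmetric matrices, of any order, with at most $\nu$ negative eigenvalues and $\lambda_M/\lambda_m\le\kappa$. Let $\Pi$ be the supremum, over these matrices, of the probability that a standard Gaussian $r_1$ leads to a planar step at some index $k\le K$. For $\nu\ge1$, $\kappa>1$, $2\le K\le\infty$ and $0<\tau\le1/4$, we prove that in exact arithmetic

$$c_0\min\{1,\tau\Lambda\}\le\Pi\le\min\{1,8\tau\Lambda\},\qquad \Lambda\doteq\sqrt\nu\,\min\big(K,\ \nu+\nu^{3/4}\sqrt\kappa\big),\tag{3}$$

where $c_0>0$ is an absolute constant. Two features of this result deserve attention.

- The risk of a single step is $O(\tau\sqrt\nu)$, whatever the index of the step, the dimension and the condition number. It comes from an inequality for Ritz values that can hold with equality (Theorem 3.2).
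- The risk of a complete run is $O(\tau(\nu^{3/2}+\nu^{5/4}\sqrt\kappa))$, however long the run is. Neither term can be removed.

We now review the closest earlier work. Joubert [9] studied when *exact* Lanczos breakdown is confined to a null set of starting vectors. On near-breakdown, Greenbaum, Druskin and Knizhnerman [7] showed that at least one of two consecutive Lanczos matrices has its spectrum bounded away from zero. Denisov and Simon [4] proved a result of the same kind for orthogonal polynomials, and showed that their zeros can be dense in a gap. The recent bounds of Chen and Meurant [3] and Knizhnerman [11] hold at some step, or at every other step. None of these results controls a prescribed step, and they allow half of the pivots to be small.

For random starts, Kuczyński and Woźniakowski [12] treated the extreme Ritz value. Garza-Vargas and Kulkarni [6] proved that all Ritz values concentrate during $O(\log n)$ steps, whereas we need an anti-concentration bound at all steps. Shah [14] bounded the least singular value of the compression of $A$ to a Haar-distributed complex subspace, which unlike a Krylov subspace does not depend on $A$. We know of no earlier bound of the form (3), or of the form in Theorem 3.2.

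Our proofs borrow several ideas. Averaging over a parameter that moves eigenvalues monotonically is the principle behind Wegner's estimate [16]. Monotonicity of Gauss nodes under a change of weight goes back to Markov [15, Sec. 6.12]. The constant $\tanh(L/4)$ below is familiar from Birkhoff's contraction theorem [2]. The lower bound uses a matrix model of Killip and Nenciu [10].

In the sequel, $\|\cdot\|$ is the Euclidean norm, $|E|$ is the Lebesgue measure of a set $E\subset\mathbb R$, and $z$ is a standard Gaussian vector. We write

$$F(s)\doteq\frac{e^s}{1+e^s},\qquad \ell\doteq F'=F(1-F).$$

The integral of $\ell$ over an interval of length $L$ is at most $\tanh(L/4)$, with equality when the interval is centered at zero.

Section 2 relates the test (2) to Ritz values, and Section 3 bounds their distribution in a gap. Section 4 establishes Eq. (3), with the proof of the lower bound deferred to the Appendix. Section 5 draws consequences for optimization.

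## 2 PLANAR STEPS AND RITZ VALUES: PRELIMINARIES

Let $\mathcal K_k=\operatorname{span}\{r_1,\dots,A^{k-1}r_1\}$, and let $T_k$ be the tridiagonal matrix of the compression of $A$ to $\mathcal K_k$ in the Lanczos basis. Its eigenvalues are the *Ritz values*. We consider only indices with $\dim\mathcal K_k=k$; events concerning later indices are empty. The matrix $T_0$ is void.

If $T_{k-1}$ is nonsingular, the vectors of $\mathcal K_k$ that are conjugate to $\mathcal K_{k-1}$ form a line, which contains the CG direction $p_k$. Let

$$\xi_k\doteq\frac{p_k^{\mathrm T}Ap_k}{\|p_k\|^2}$$

be the Rayleigh quotient on this line. Let $N_K$ be the largest number of indices $k\le K$, no two of them consecutive, for which $|\xi_k|\le\varepsilon$.

A planar method with test (2) coincides with CG until its first planar step. Hence it takes a planar step at some index $k\le K$ exactly when $N_K\ge1$, however that step is implemented. Call the method *exact* if a planar step at index $k$ produces the Galerkin iterate for $\mathcal K_{k+1}$ and a new direction in $\mathcal K_{k+2}$ conjugate to $\mathcal K_{k+1}$. An exact method takes at most $N_K$ planar steps at indices $k\le K$. CG_Plan uses formulas derived for a zero pivot, so for that algorithm our results concern the first planar step.

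A *gap* is an open interval $(g_-,g_+)$ that contains no eigenvalue of $A$ and has eigenvalues on both sides. The next lemma collects classical facts about Jacobi matrices.

**LEMMA 2.1** *The following statements hold.*

(a) *$T_k$ has at most one eigenvalue in a gap.*

(b) *If $T_{k-1}$ and $T_k$ are nonsingular and $|\xi_k|\le\varepsilon$, then one of them has an eigenvalue in $[-2\varepsilon,2\varepsilon]$.*

(c) *If $T_{k-1}$ is positive definite or void, and $T_k$ has a negative eigenvalue $\vartheta$, then $|\xi_k|\le|\vartheta|$.*

*Proof* Suppose that the characteristic polynomial of $T_k$ is $(\lambda-\vartheta)(\lambda-\vartheta')q(\lambda)$, with $\vartheta,\vartheta'$ in a gap. Then $v=q(A)r_1\neq0$, and $(A-\vartheta I)(A-\vartheta'I)v$ is orthogonal to $\mathcal K_k$, hence to $v$. This is impossible, because $(A-\vartheta I)(A-\vartheta'I)$ is positive definite. This proves (a).

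In the Lanczos basis, $p_k$ is a multiple of $T_k^{-1}e_k$. Take the logarithmic derivative at zero of $e_k^{\mathrm T}(T_k-\lambda I)^{-1}e_k=\det(T_{k-1}-\lambda I)/\det(T_k-\lambda I)$. This gives

$$\frac1{\xi_k}=\frac{e_k^{\mathrm T}T_k^{-2}e_k}{e_k^{\mathrm T}T_k^{-1}e_k}=\operatorname{tr}T_k^{-1}-\operatorname{tr}T_{k-1}^{-1}.\tag{4}$$

By interlacing, the positive eigenvalues of the two matrices contribute an alternating sum with decreasing terms, and so do the negative ones. Each sum is bounded in modulus by its first term, which proves (b). In case (c), interlacing shows that the positive eigenvalues contribute a nonpositive amount. Thus $1/\xi_k\le1/\vartheta<0$. ■

Our random model is

$$r_1=C(c+z),\qquad C\text{ nonsingular},\quad CA=AC,\tag{5}$$

where $C$ and $c\in\mathbb R^n$ are deterministic. We call it *centered* if $c=0$.

## 3 DISTRIBUTION OF THE RITZ VALUES IN A GAP

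In this section $A$ is any symmetric matrix with a gap $(g_-,g_+)$. Let $P_-$ and $P_+$ be the spectral projectors for the eigenvalues below and above the gap, and let $n_-$ and $n_+$ be their ranks. Fix an interval $\mathcal I=[\lambda',\lambda'']\subset(g_-,g_+)$, and measure it by

$$L\doteq\log\frac{(\lambda''-g_-)(g_+-\lambda')}{(\lambda'-g_-)(g_+-\lambda'')}.\tag{6}$$

We begin with a deterministic result. Given $r\in\mathbb R^n$, let $T_k(s)$ be the Lanczos matrix for the starting vector

$$r(s)=P_-r+e^{s/2}P_+r,\qquad s\in\mathbb R.$$

The dimensions of the Krylov subspaces do not depend on $s$. Let $\Sigma_k$ be the set of those $s$ for which $T_k(s)$ has an eigenvalue in $\mathcal I$.

**LEMMA 3.1** *For every $k$ and every $u\in\mathbb R$,*

$$\int_{\Sigma_k}\ell(s-u)\,ds\le\tanh(L/4).\tag{7}$$

*Moreover, $\Sigma_k$ is a union of at most $\min(n_-,n_+)$ intervals, each of length at most $L$.*

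*Proof* Replacing $r$ by $r(u)$, we may assume $u=0$ in Eq. (7). Set $V=[r,Ar,\dots,A^{k-1}r]$ and

$$M_-(\lambda)=V^{\mathrm T}P_-(\lambda I-A)V,\qquad M_+(\lambda)=V^{\mathrm T}P_+(A-\lambda I)V,\qquad M=M_-+M_+.$$

For $\lambda$ in the gap, $M_\pm(\lambda)$ are positive semidefinite and $M(\lambda)$ is positive definite. The eigenvalues $\theta_1(\lambda)\ge\dots\ge\theta_k(\lambda)$ of $M^{-1}M_-$ therefore lie in $[0,1]$. They are nondecreasing in $\lambda$, since $M_-$ increases and $M_+$ decreases.

The matrix $T_k(s)-\lambda I$ is congruent to

$$e^sM_+-M_-=(1+e^s)\big(F(s)M-M_-\big).$$

Hence the number of Ritz values in $\mathcal I$ equals the number of indices $j$ with $\theta_j(\lambda')\le F(s)\le\theta_j(\lambda'')$. By Lemma 2.1(a), this number is zero or one. Integration against $dF(s)$ yields

$$\int_{\Sigma_k}\ell(s)\,ds=\Theta(\lambda'')-\Theta(\lambda'),\qquad\Theta\doteq\operatorname{tr}(M^{-1}M_-).\tag{8}$$

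In particular, the total increase of $\Theta$ over the gap is at most one.

We claim that the real rational function $\Theta$ satisfies $\operatorname{Im}\Theta(\zeta)\ge0$ when $\operatorname{Im}\zeta>0$. For $0\ne v\in\mathbb C^k$, put $\gamma_\pm=\|P_\pm Vv\|^2$. There are real numbers $a_-\le g_-$ and $a_+\ge g_+$ such that

$$v^*M_-(\zeta)v=\gamma_-(\zeta-a_-),\qquad v^*M_+(\zeta)v=\gamma_+(a_+-\zeta).$$

Their sum is nonreal if $\gamma_-\ne\gamma_+$, and positive otherwise. So $M(\zeta)$ is invertible, and

$$\operatorname{Im}\frac{v^*M_-(\zeta)v}{v^*M(\zeta)v}=\frac{\gamma_-\gamma_+(a_+-a_-)\operatorname{Im}\zeta}{|v^*M(\zeta)v|^2}\ge0.$$

Every eigenvalue of $M(\zeta)^{-1}M_-(\zeta)$ is such a quotient, and the claim follows.

The substitution $y=(\lambda-g_-)/(g_+-\lambda)$ preserves the upper half-plane and maps the gap onto $(0,\infty)$. A real rational function with nonnegative imaginary part in the upper half-plane has only simple real poles with negative residues, apart from a possible linear term. Since $\Theta$ is bounded on the gap, it has no pole for $y\in[0,\infty]$. Consequently

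$$\Theta=\text{const}+\sum_i\pi_i\frac{y}{y+y_i}=\text{const}+\sum_i\pi_iF(\log y-\log y_i),$$

with $\pi_i\ge0$ and $y_i>0$. The total increase is $\sum_i\pi_i$, so this sum is at most one. As $\lambda$ traverses $\mathcal I$, the variable $\log y$ increases by $L$. Thus Eq. (8) implies Eq. (7).

Finally, $\Sigma_k$ is the union of the sets

$$\Sigma_{j,k}\doteq\mathbb R\cap[s_{j,k}(\lambda'),s_{j,k}(\lambda'')],\qquad s_{j,k}\doteq F^{-1}(\theta_j)\in[-\infty,\infty].\tag{9}$$

By Eq. (7), none of them contains an interval of length greater than $L$. Since $\operatorname{rank}M_\pm\le n_\pm$, we have $\theta_j\equiv0$ for $j>n_-$ and $\theta_j\equiv1$ for $j\le k-n_+$. For these indices, $\Sigma_{j,k}$ is empty. ■

Now let $S$ be the logarithm of the ratio of two independent chi-squared variables, with $n_+$ degrees of freedom in the numerator and $n_-$ in the denominator. Put

$$Q(L)\doteq\max_{u\in\mathbb R}\mathbb P(u\le S\le u+L).$$

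**THEOREM 3.2** *In the centered model* (5), *for every $k$,*

$$\mathbb P(T_k\text{ has an eigenvalue in }\mathcal I)\le Q(L)\le L\sqrt{\frac{n_-n_+}{4\pi n}}.\tag{10}$$

*The first inequality is an equality for $k=1$, $A=\operatorname{diag}(g_-I_{n_-},g_+I_{n_+})$ and $C=\operatorname{diag}(I_{n_-},\gamma I_{n_+})$, with a suitable $\gamma>0$.*

*Proof* Write $z_\pm=P_\pm z$, and set

$$r=C\Big(\frac{z_-}{\|z_-\|}+\frac{z_+}{\|z_+\|}\Big),\qquad S=\log\frac{\|z_+\|^2}{\|z_-\|^2}.$$

Then $r_1=\|z_-\|\,r(S)$, and $S$ is independent of $r$. Its density is

$$\varphi(s)=\frac{\Gamma(\alpha+\beta)}{\Gamma(\alpha)\Gamma(\beta)}\,\frac{e^{\alpha s}}{(1+e^s)^{\alpha+\beta}},\qquad\alpha=\frac{n_+}2,\quad\beta=\frac{n_-}2.$$

It suffices to show that $\int_{\Sigma_k}\varphi\le Q(L)$ for every $r$. This follows at once from Lemma 3.1 if $L=0$ or $\min(n_-,n_+)=1$. So assume $L>0$ and $\alpha,\beta\ge1$.

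Choose an interval $\mathcal J$ of length $L$ at whose endpoints $\varphi$ takes the same value, and let $u$ be its midpoint. The function $R(s)=\varphi(s)/\ell(s-u)$ also takes a common value $R_0$ at these endpoints. We have

$$(\log R)'=\alpha-1-(\alpha+\beta)F(s)+2F(s-u).$$

After multiplication by $e^{-s}(1+e^s)(1+e^{s-u})$, the right-hand side becomes

$$(\alpha-1)e^{-s}+\text{const}-(\beta-1)e^{s-u},$$

which is nonincreasing. Therefore $R\ge R_0$ on $\mathcal J$ and $R\le R_0$ outside $\mathcal J$. By Eq. (7),

$$\int_{\Sigma_k}\varphi-\int_{\mathcal J}\varphi\le R_0\Big(\int_{\Sigma_k}\ell(s-u)\,ds-\tanh(L/4)\Big)\le0.$$

This proves the first inequality. For the second, Stirling's formula, whose remainder is positive and decreasing, gives

$$\max\varphi=\frac{\Gamma(\alpha+\beta)}{\Gamma(\alpha)\Gamma(\beta)}\frac{\alpha^\alpha\beta^\beta}{(\alpha+\beta)^{\alpha+\beta}}\le\sqrt{\frac{\alpha\beta}{2\pi(\alpha+\beta)}}=\sqrt{\frac{n_-n_+}{4\pi n}}.$$

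In the stated example, the Ritz value $\vartheta$ satisfies $\log\frac{\vartheta-g_-}{g_+-\vartheta}=S+2\log\gamma$. A suitable $\gamma$ therefore gives equality. ■

## 4 FREQUENCY OF THE PLANAR STEPS

From now on $A$ is nonsingular and indefinite, and we use the gap $(-\lambda_m,\lambda_m)$. For $\mathcal I=[-\eta,\eta]$ with $\eta\le\lambda_m/2$, convexity gives

$$L=2\log\frac{\lambda_m+\eta}{\lambda_m-\eta}\le(4\log3)\frac{\eta}{\lambda_m}.\tag{11}$$

With $\nu=\min(n_-,n_+)$, Theorem 3.2 then yields, in the centered model,

$$\mathbb P\big(\|T_k^{-1}\|\ge1/\eta\big)\le\frac54\sqrt\nu\,\frac\eta{\lambda_m}\qquad\text{for every }k.\tag{12}$$

If $n_-=n_+$, the worst case is the first step for $A=\lambda_m\operatorname{diag}(-I,I)$ and $r_1=z$, because $\varphi$ is then even and unimodal.

The next theorem covers complete runs and noncentered residuals.

**THEOREM 4.1** *Let $\nu=\min(n_-,n_+)$ and $\kappa=\lambda_M/\lambda_m$. Let $P$ be one of the projectors $P_\pm$ that has rank $\nu$. In the model* (5), *set $\hat\nu=\nu+\|Pc\|^2/2$. If $\varepsilon=\tau\lambda_m$ with $0<\tau\le1/4$, then for $1\le K\le\infty$,*

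$$\mathbb P(N_K\ge1)\le\mathbb E N_K\le8\tau\sqrt{\hat\nu}\,\min\big(K,\ \nu+\nu\,\hat\nu^{-1/4}\sqrt\kappa\big).\tag{13}$$

*Proof* Replacing $A$ by $-A$ only changes the signs of the $\xi_k$, so we may assume $P=P_-$. Put $y_\pm=P_\pm(c+z)$, and condition on $y_+$ and $v=y_-/\|y_-\|$. Then

$$r_1=\|y_-\|\,r(S),\qquad r=C(v+y_+),\qquad S=-\log\|y_-\|^2.$$

With $t=e^{-s/2}$, the conditional density of $S$ satisfies

$$\varphi(s)\propto t^\nu\exp\big(-t^2/2+t\,c^{\mathrm T}v\big),\qquad\frac{\varphi'}{\varphi}=-\frac12\big(\nu-t^2+t\,c^{\mathrm T}v\big).$$

The last expression has exactly one positive zero in $t$. Hence $\varphi$ is unimodal, and $2\max\varphi=\int|\varphi'|$. At $s=S$, the expression in parentheses equals $\nu-\|P_-z\|^2-c^{\mathrm T}P_-z$, which has mean zero and variance $2\hat\nu$. It follows that

$$\mathbb E\max\varphi\le\tfrac14\sqrt{2\hat\nu}.\tag{14}$$

Lemma 3.1 with $L=0$ shows that almost surely every $T_k$ is nonsingular. Now take $\mathcal I=[-2\varepsilon,2\varepsilon]$, so that $L\le(8\log3)\tau$ by Eq. (11). The indices counted by $N_K$ give disjoint pairs $\{k-1,k\}$. Thus Lemma 2.1(b) implies

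$$\mathbb E N_K\le\mathbb E\sum_{k\le K}\int_{\Sigma_k}\varphi.\tag{15}$$

We bound this sum in two ways.

*A bound for each step.* For $s\in[u',u'']$ we have

$$1=\int_{u'}^{u''}\ell(s-u)\,du+F(u'-s)+F(s-u'')\le\int_{u'}^{u''}\ell(s-u)\,du+2\ell(s-u')+2\ell(s-u''),$$

because $\ell$ is even and $F\le2\ell$ on $(-\infty,0]$. Integrating over $\Sigma_k\cap[u',u'']$ and using Eq. (7), we obtain

$$|\Sigma_k\cap[u',u'']|\le L\Big(1+\frac{u''-u'}4\Big).$$

The superlevel sets of $\varphi$ are intervals. Integration over the levels gives $\int_{\Sigma_k}\varphi\le L(\max\varphi+1/4)$. Since $\hat\nu\ge1$, Eqs. (14) and (15) yield $\mathbb E N_K\le6\tau K\sqrt{\hat\nu}$.

*A bound for the complete run.* Let $d=\lceil\sqrt\kappa\,\hat\nu^{-1/4}\rceil$, and let $q_d(\lambda)=\mathcal C_d(1-2\lambda/\lambda_M)$, where $\mathcal C_d$ is the Chebyshev polynomial of degree $d$. Then $|q_d|\le1$ at the positive eigenvalues of $A$. At the negative ones,

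$$q_d\ge\mathcal C_d(1+2/\kappa)\ge1+2d^2/\kappa\ge1+2\hat\nu^{-1/2}.$$

By the Courant–Fischer theorem, the numbers in Eq. (9) satisfy

$$e^{s_{j,k}(\lambda')}=\max_{\dim U=j}\ \min_{0\neq q\in U}\frac{\big\||A-\lambda'I|^{1/2}P_-q(A)r\big\|^2}{\big\||A-\lambda'I|^{1/2}P_+q(A)r\big\|^2},$$

where $U$ ranges over spaces of polynomials of degree less than $k$. Multiplying a maximizing space by $q_d$, we find

$$s_{j,k+d}(\lambda')\ge s_{j,k}(\lambda')+h,\qquad h\doteq2\log\big(1+2\hat\nu^{-1/2}\big)\ge(2\log3)\,\hat\nu^{-1/2}.$$

Fix $j\le\nu$ and a residue class of $k$ modulo $d$. The corresponding nonempty intervals $\Sigma_{j,k}$ have length at most $L$, and their left endpoints are at least $h$ apart. An interval of length $l$ contains at most $1+l/h$ points with this spacing. Integrating over levels again, we see that the sum of $\varphi$ over such points is at most $\max\varphi+1/h$. These intervals therefore contribute at most $L(\max\varphi+1/h)$ to the sum in Eq. (15).

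There are $\nu d$ choices of $j$ and of the residue class. Hence

$$\mathbb E N_K\le\nu d\,(8\log3)\,\tau\sqrt{\hat\nu}\Big(\frac{\sqrt2}4+\frac1{2\log3}\Big)\le8\tau\nu d\sqrt{\hat\nu}.$$

Since $d\le1+\sqrt\kappa\,\hat\nu^{-1/4}$, the proof is complete. ■

For $c=0$, the right-hand side of Eq. (13) is $8\tau\Lambda$. As $\Lambda$ increases with $\nu$ and $\kappa$, this proves the upper bound in Eq. (3). The following theorem is the lower bound.

**THEOREM 4.2** *There is an absolute constant $c_0>0$ with the following property. Given an integer $\nu\ge1$, and $\kappa>1$, $2\le K\le\infty$ and $\tau>0$, there is a nonsingular indefinite symmetric matrix with at most $\nu$ negative eigenvalues and $\lambda_M/\lambda_m\le\kappa$ such that, for $r_1=z$ and $\varepsilon=\tau\lambda_m$,*

$$\mathbb P(N_K\ge1)\ge c_0\min\Big\{1,\ \tau\sqrt\nu\,\min\big(K,\ \nu+\nu^{3/4}\sqrt\kappa\big)\Big\}.$$

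*Proof* See Appendix. ■

## 5 APPLICATION WITHIN OPTIMIZATION

We list some consequences for the solution of Eq. (1), with $\nu$ and $\kappa$ as in Theorem 4.1.

(1) *Choice of the threshold.* In the centered model, let $0<\delta<1$ and $\varepsilon\le\delta\lambda_m/(8\Lambda)$. With probability at least $1-\delta$, no planar step occurs within $K$ iterations. For $K\ge2$, $\kappa>1$ and $\delta<c_0$, Theorem 4.2 shows that no rule based only on $(\lambda_m,\nu,\kappa,K)$ can raise this threshold by more than a constant factor.

(2) *The theoretical threshold of CG_Plan.* Equation (21) of Ref. [5] requires thresholds not exceeding $\lambda_m/(2\kappa^3)$. In the centered model with $\kappa^3\ge2$, the algorithm then coincides with CG throughout, except with probability at most $4(\nu^{3/2}\kappa^{-3}+\nu^{5/4}\kappa^{-5/2})$.

(3) *Arbitrary gradients.* If $x_1=0$ and $b=\bar b+\sigma z$, Theorem 4.1 applies with $\hat\nu=\nu+\|P\bar b\|^2/(2\sigma^2)$. If instead $b$ is fixed and $x_1=\sigma z$, it applies with $C=-\sigma A$ and $\hat\nu=\nu+\|PA^{-1}b\|^2/(2\sigma^2)$.

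(4) *Accuracy at a prescribed step.* In the centered model, fix $k$ and $0<\delta<1$. By Eq. (12), $\|T_k^{-1}\|\le2\sqrt\nu/(\delta\lambda_m)$ with probability at least $1-\delta$. The Galerkin projector has norm at most $\lambda_M\|T_k^{-1}\|$. On this event, the Euclidean error of the CG iterate is within a factor $1+2\kappa\sqrt\nu/\delta$ of the least error over $x_1+\mathcal K_k$.

The extremal matrix for Eq. (12) already appears in Table I of Ref. [5], in the rows with condition number $e^0$. Take $n=500$, eigenvalues $\pm10^{-4}$ and $\varepsilon=0.5\cdot10^{-6}$, as in those tests. A Gaussian residual then makes the first step planar with probability about $0.063$, while those rows average $0.12$ planar steps per run. The data there were not Gaussian, so only the orders of magnitude can be compared.

## 6 CONCLUSIONS AND PERSPECTIVES

For Gaussian residuals in exact arithmetic, we have determined the worst-case probability of a planar step up to absolute constants, jointly in the threshold, the inertia, the condition number and the iteration limit. Planar steps are rare when $\tau\Lambda$ is small, however large the problem is. The underlying inequality for Ritz values is sharp and holds in every spectral gap.

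Our results concern a single linear system. The gradients generated by a deterministic Newton iteration need not behave like random vectors, and we make no claim about them. It also remains to study the effect of rounding errors, and the behavior of CG_Plan after a planar step taken with a nonzero pivot.

## References

[1] R.E. Bank and T.F. Chan (1994). A composite step bi-conjugate gradient algorithm for nonsymmetric linear systems. *Numer. Algorithms*, **7**, 1–16.

[2] G. Birkhoff (1957). Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.*, **85**, 219–227.

[3] T. Chen and G. Meurant (2024). Near-optimal convergence of the full orthogonalization method. arXiv:2403.07259.

[4] S.A. Denisov and B. Simon (2003). Zeros of orthogonal polynomials on the real line. *J. Approx. Theory*, **121**, 357–364.

[5] G. Fasano (2004). Conjugate gradient (CG)-type method for the solution of Newton's equation within optimization frameworks. *Optim. Methods Softw.*, **19**, 267–290.

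[6] J. Garza-Vargas and A. Kulkarni (2020). The Lanczos algorithm under few iterations: concentration and location of the output. arXiv:1904.06012.

[7] A. Greenbaum, V. Druskin and L. Knizhnerman (1999). On solving indefinite symmetric linear systems by means of the Lanczos method. *Zh. Vychisl. Mat. Mat. Fiz.*, **39**, 371–377.

[8] M.R. Hestenes (1980). *Conjugate Direction Methods in Optimization*. Springer, New York.

[9] W. Joubert (1992). Lanczos methods for the solution of nonsymmetric systems of linear equations. *SIAM J. Matrix Anal. Appl.*, **13**, 926–943.

[10] R. Killip and I. Nenciu (2004). Matrix models for circular ensembles. *Int. Math. Res. Not.*, no. 50, 2665–2701; arXiv:math/0410034.

[11] L. Knizhnerman (2026). Again about the numerical solution of systems of linear algebraic equations with symmetric nonsingular nondefinite matrices by the Lanczos method. *Electron. Trans. Numer. Anal.*, **65**, 271–280.

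[12] J. Kuczyński and H. Woźniakowski (1992). Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.*, **13**, 1094–1122.

[13] D.G. Luenberger (1969). Hyperbolic pairs in the method of conjugate gradients. *SIAM J. Appl. Math.*, **17**, 1263–1267.

[14] R. Shah (2025). The pseudospectrum of random compressions of matrices. arXiv:2501.01418.

[15] G. Szegő (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society, Providence.

[16] F. Wegner (1981). Bounds on the density of states in disordered systems. *Z. Phys. B*, **44**, 9–15.

## A APPENDIX

This appendix proves Theorem 4.2. We first build a small problem in which a Ritz value crosses zero slowly. We then replace its eigenvalues by narrow clusters, so that CG meets the same problem many times, with a fluctuating weight on the negative eigenvalue.

**LEMMA A.1** *Let $\tau>0$, and let $d$ be a positive integer with $d=1$ or $16d^2\sqrt\nu\le\kappa$. There are distinct $\mu_1,\dots,\mu_d\in[1,\kappa)$, weights $v_1,\dots,v_d>0$, and a set $E\subset[-\nu^{-1/2},\nu^{-1/2}]$ with $|E|=\min\{d\tau,1/(2\sqrt\nu)\}$, such that the following holds. If $\log W\in E$, then for*

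$$\hat A=\operatorname{diag}(-1,\mu_1,\dots,\mu_d),\qquad\hat r=(\sqrt W,\sqrt{v_1},\dots,\sqrt{v_d})^{\mathrm T},$$

*there is $j\le d$ such that $\hat T_{j-1}$ is positive definite or void, and $|\hat\xi_j|<\tau$.*

*Proof* Put $\rho=1/(d\sqrt\nu)$. We first choose the nodes and weights so that, for $1\le j\le d$,

$$t_j\doteq\min\Big\{\sum_iv_i\mu_iq(\mu_i)^2:\ \deg q<j,\ q(-1)=1\Big\}=\frac1{1+(j-1)\rho}.\tag{16}$$

For $d=1$, take $\mu_1=v_1=1$. Otherwise let $D=\operatorname{diag}(1,\rho,\dots,\rho)$, of order $d$, and define the symmetric matrix $\Delta$ by

$$x^{\mathrm T}\Delta x=4d\sum_{l=1}^d(x_l-x_{l+1})^2,\qquad x_{d+1}=0.$$

The Cauchy–Schwarz inequality gives $x^{\mathrm T}Dx\le2\max_lx_l^2\le\frac12x^{\mathrm T}\Delta x$. Also $x^{\mathrm T}\Delta x\le16d\|x\|^2\le16d^2\sqrt\nu\,x^{\mathrm T}Dx$. Thus the unreduced tridiagonal matrix $H=D^{-1/2}\Delta D^{-1/2}-I$ has its spectrum in $[1,\kappa)$. Define $\mu_i$ and $v_i$ by letting $\sum_iv_i\mu_i\delta_{\mu_i}$ be the spectral measure of $(H,e_1)$.

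The vector $\psi=D^{1/2}(1,\dots,1)^{\mathrm T}$ satisfies $(H+I)\psi\in\operatorname{span}\{e_d\}$. Hence $\psi^{\mathrm T}q(H)e_1=q(-1)$ whenever $\deg q<d$. The vectors $q(H)e_1$ with $\deg q<j$ fill $\operatorname{span}\{e_1,\dots,e_j\}$. So $t_j=1/\sum_{l\le j}\psi_l^2$, which is Eq. (16).

Let $\tau'=\min(\tau,\rho/2)$, and let $E$ be the union of the intervals $(\log t_j,\log t_j+\tau')$ for $1\le j\le d$. They are disjoint, because $\log(t_{j-1}/t_j)\ge\rho/2$, and they lie in $[-\nu^{-1/2},\nu^{-1/2}]$.

Suppose that $\log W$ belongs to the $j$th interval. Then $W>t_j$, and $W<t_{j-1}$ if $j>1$. So $\hat T_{j-1}$ is positive definite or void, while $\hat T_j$ has an eigenvalue $\vartheta<0$. For its Ritz vector $q(\hat A)\hat r$,

$$(1+\vartheta)Wq(-1)^2=\sum_iv_i(\mu_i-\vartheta)q(\mu_i)^2\ge t_jq(-1)^2.$$

The middle term is positive, so $q(-1)\ne0$. Hence $|\vartheta|\le1-t_j/W<\tau'$, and Lemma 2.1(c) applies. ■

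For a finitely supported measure $\sigma$, let $h_m(\sigma)$ be the minimum of $\int q^2d\sigma$ over monic polynomials of degree $m$. It is the total mass of $\sigma$ times the product of the squares of the first $m$ off-diagonal entries of its Jacobi matrix.

**LEMMA A.2** *There are absolute constants $\nu_0$ and $c_1>0$ with the following property. Let $\nu=1$, or let $\nu\ge\nu_0$ be even, and let $1\le m_*\le\lfloor\nu/4\rfloor+1$. There are a random symmetric matrix $B$ of order $\nu$, with $\|B\|\le2$, and numbers $\bar h_m>0$, such that the spectral measure $\sigma_0$ of $B$ and an independent standard Gaussian vector $z_0$ satisfies*

$$\mathbb P\Big(\log\frac{h_m(\sigma_0)}{\bar h_m}\in E\ \text{ for some }0\le m<m_*\Big)\ge c_1\min\{1,m_*\sqrt\nu\,|E|\}$$

*for every measurable $E\subset[-\nu^{-1/2},\nu^{-1/2}]$.*

*Proof* For $\nu=1$, take $B=0$ and $\bar h_0=1$. The density of $\log z_0^2$ is bounded below on $[-1,1]$, which gives the result.

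Otherwise let $B=U+U^{\mathrm T}$, with $U$ Haar distributed in $SO(\nu)$. We use Proposition 3.5 and the Geronimus relations (1.13) of Ref. [10]. They state that the off-diagonal entries of the Jacobi matrix of $B$ and a fixed unit vector satisfy

$$a_{m+1}^2=(1-\alpha_{2m-1})(1-\alpha_{2m}^2)(1+\alpha_{2m+1}),\qquad0\le m\le\nu/2-2.$$

Here $\alpha_{-1}=-1$, and the other $\alpha_j$ are independent, with densities proportional to $(1-\alpha^2)^{(\nu-j-3)/2}$ on $(-1,1)$. By invariance under conjugation, the same holds for $z_0/\|z_0\|$, with the $\alpha_j$ independent of $\|z_0\|$. For $1\le m\le\nu/4$, we obtain

$$h_m(\sigma_0)=2G_m(1+\alpha_{2m-1}),\qquad G_m\doteq\|z_0\|^2\prod_{j=0}^{2m-2}(1-\alpha_j^2).$$

Since $1-\alpha_j^2$ has the Beta$((\nu-j-1)/2,1/2)$ law, $G_m$ is chi-squared with $\nu-2m+1$ degrees of freedom. The variance of $\log G_m$ is the trigamma function at $(\nu-2m+1)/2$, so it is at most $8/\nu$.

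Set $\bar h_0=\nu$, and $\bar h_m=2\exp(\mathbb E\log G_m)$ for $m\ge1$. Then $\log(h_m(\sigma_0)/\bar h_m)=X_m+Y_m$, where

$$X_0=\log(\|z_0\|^2/\nu),\quad Y_0=0,\qquad X_m=\log(1+\alpha_{2m-1}),\quad Y_m=\log G_m-\mathbb E\log G_m.$$

Chebyshev's inequality gives $\mathbb P(|Y_m|>6/\sqrt\nu)\le1/4$. The variable $X_m$ is independent of $(Y_m,h_0(\sigma_0),\dots,h_{m-1}(\sigma_0))$. Up to factors lying between positive absolute constants, the densities of $X_0$ and of $X_m$, $m\geq 1$, are

$$\sqrt\nu\,\exp\Big(-\frac\nu2(e^x-1-x)\Big)\qquad\text{and}\qquad\sqrt\nu\,e^x\big(1-(e^x-1)^2\big)^{(\nu-2m-2)/2}.$$

For $\nu\ge\nu_0$, they are at least $c_2\sqrt\nu$ on $|x|\le7/\sqrt\nu$, with an absolute constant $c_2>0$.

Let $p$ be the probability in the statement. With probability at least $3/4-p$, no index before $m$ gives a value in $E$ and $|Y_m|\le6/\sqrt\nu$. Conditionally on this event, index $m$ gives a value in $E$ with probability at least $c_2\sqrt\nu|E|$. Summing over the first such index, we get $p\ge y(3/4-p)$, where $y=c_2m_*\sqrt\nu|E|$. Hence $p\ge\frac34y/(1+y)$. ■

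*Proof of Theorem 4.2* The claimed bound changes by at most a constant factor if an odd $\nu>\nu_0$ is replaced by $\nu-1$, or if $\nu\le\nu_0$ is replaced by $1$. We may therefore assume that $\nu$ is as in Lemma A.2. Put

$$d_0=\max\big\{1,\lfloor\tfrac14\sqrt\kappa\,\nu^{-1/4}\rfloor\big\},\qquad d=\min\{d_0,\lfloor K/2\rfloor\},\qquad m_*=\min\big\{\lfloor\nu/4\rfloor+1,\lfloor K/(2d)\rfloor\big\}.$$

Since $9d_0\ge1+\sqrt\kappa\,\nu^{-1/4}$, we have

$$2dm_*\le K,\qquad dm_*\ge\tfrac14\min(K,\nu d_0)\ge\tfrac1{36}\min\big(K,\nu+\nu^{3/4}\sqrt\kappa\big).\tag{17}$$

*The matrices.* Take $\mu_i$, $v_i$ and $E$ from Lemma A.1, and $B$, $\sigma_0$ and $\bar h_m$ from Lemma A.2. Set $\mu_0=-1$ and

$$\Omega_+(\lambda)=\prod_{i=1}^d(\lambda-\mu_i),\qquad\Omega(\lambda)=(\lambda+1)\Omega_+(\lambda).$$

For $1\le i\le d$, choose a probability measure $\sigma_i$ with $m_*+1$ atoms such that

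$$h_{m+1}(\sigma_i)=(\mu_i+1)^2\,\Omega_+(-1)^2\,v_i\,\bar h_m,\qquad0\le m<m_*.\tag{18}$$

This is possible because the off-diagonal entries of a Jacobi matrix can be any positive numbers.

For $w>0$, let $A_w$ be the direct sum of $-I+wB/\Omega'(-1)$ and a diagonal matrix. For each $i\ge1$ and each atom $y$ of $\sigma_i$, the diagonal matrix has the eigenvalue $\mu_i+wy/\Omega'(\mu_i)$ with multiplicity $\lceil w^{-2}\sigma_i(\{y\})\rceil$. For small $w$ and every realization of $B$, the matrix $A_w$ has $\nu$ negative eigenvalues and condition number less than $\kappa$. Moreover, $\lambda_m(A_w)\to1$ as $w\to0$.

Let $r_1$ be standard Gaussian, with component $z_0$ in the first block. Realize these vectors for all $w$ from fixed infinite Gaussian sequences, one for each pair $(i,y)$. By the strong law of large numbers, $w^2$ times the squared norm of the component of $r_1$ associated with $(i,y)$ tends almost surely to $\sigma_i(\{y\})$.

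*The limit of the Krylov subspaces.* We represent $q(A_w)r_1$ by a function on the disjoint union of the supports of $\sigma_0,\dots,\sigma_d$. At an atom $y$ of $\sigma_i$, put $\lambda=\mu_i+wy/\Omega'(\mu_i)$. The value of the function there is $q(\lambda)$ if $i=0$, and $q(\lambda)/w$ if $i\ge1$.

In this representation, the Euclidean inner product tends to that of $\bigoplus_{i=0}^dL^2(\sigma_i)$. The operator $A_w$ tends to $A_0$, which is multiplication by $\mu_i$ on the $i$th summand. Since $\Omega(\lambda)/w\to y$ on every summand, we have the limits

$$\begin{aligned}
wq&\longrightarrow\big(0,\ q(\mu_1),\dots,q(\mu_d)\big),&&\deg q<d,\\
\Omega_+(\Omega/w)^lq&\longrightarrow\Big(\Omega_+(-1)q(-1)y^l,\ \Big(\frac{q(\mu_i)}{\mu_i+1}\,y^{l+1}\Big)_{i=1}^d\Big),&&\deg q\le d.
\end{aligned}\tag{19}$$

When $q$ runs through the monomials and $l=0,1,\dots$, the polynomials on the left have the consecutive degrees $0,1,2,\dots$.

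Fix $0\le m<m_*$. Let $\mathcal W_m$ consist of the tuples of polynomials in $y$ that have degree less than $m$ on summand $0$ and degree at most $m$ on the other summands. This space is invariant under $A_0$ and has dimension $d+m(d+1)$. Let $u_m$ be the component orthogonal to $\mathcal W_m$ of the second limit in Eq. (19), taken with $l=m$ and $q=1$. By Eq. (18), the squared norms of the $d+1$ parts of $u_m$ are proportional to

$$(W_m,v_1,\dots,v_d),\qquad W_m\doteq h_m(\sigma_0)/\bar h_m,$$

and they are almost surely positive. For $k=d+m(d+1)+j$ with $0\le j\le d$, the first $k$ limits in Eq. (19) are therefore linearly independent, and

$$\mathcal K_k\longrightarrow\mathcal W_m\oplus\operatorname{span}\{u_m,A_0u_m,\dots,A_0^{j-1}u_m\}.\tag{20}$$

*Conclusion.* Suppose that $\log W_m\in E$, and let $j\ge1$ be the index given by Lemma A.1. By Eq. (20), the compression of $A_0$ to the limit of $\mathcal K_{k-1}$ is the direct sum of $A_0|_{\mathcal W_m}$ and $\hat T_{j-1}$. It is nonsingular, so the line in $\mathcal K_k$ conjugate to $\mathcal K_{k-1}$ converges to the corresponding line of the problem in Lemma A.1. Thus $\xi_k\to\hat\xi_j$, and $|\xi_k|<\tau\lambda_m(A_w)$ for all small $w$. Furthermore, $k\le2d(m+1)\le K$ by Eq. (17).

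Fatou's lemma and Lemma A.2 now give

$$\liminf_{w\to0}\mathbb P(N_K\ge1)\ge c_1\min\{1,m_*\sqrt\nu\,|E|\}\ge c_1\min\{1/2,\ dm_*\sqrt\nu\,\tau\}.$$

Fix a sufficiently small $w$. The probability on the left is an average over $B$, so some realization of $B$ attains at least half of the last bound. Together with Eq. (17), this proves Theorem 4.2. ■
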